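# Higher-order error bounds for DC descriptions of closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\neq\{0\}$ be a real Banach space, and let $\lambda\ge2$. We prove that every nonempty closed subset of $X$ is the solution set of an inequality $g-h\le0$, with $g,h$ continuous convex and with a $\lambda$-order error bound, if and only if $X$ has an equivalent norm whose modulus of convexity is of power type $\lambda$. If there is no such norm, then even a local error bound is impossible for some set consisting of a convergent sequence and its limit.

**MSC:** 49J52; 90C31; 46B20

**Keywords:** Error bound; DC function; Strongly convex function; Martingale cotype; Szlenk index

## 1 Introduction

Let $X\ne\{0\}$ be a real Banach space, let $\Omega\subset X$ be convex, and let $g,h:\Omega\to\mathbb R$ be convex functions. We call $(\Omega,g,h)$ a *DC description* of the set
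$$S=\{x\in\Omega \mid g(x)-h(x)\le0\}.$$
For $\lambda>0$, the description has a *$\lambda$-order local error bound* at $a\in S$ if there are $\tau,\delta>0$ with
$$\tau d(x,S)^\lambda\le[g(x)-h(x)]_+,\quad\forall x\in\Omega\cap B(a,\delta).\tag{1.1}$$
Here $[t]_+=\max\{t,0\}$. The error bound is *global* if the inequality holds on all of $\Omega$.

Error bounds are surveyed in [2]. Those of order one for DC inequalities and inclusions were studied in [3–5]. Huang and Xia [1] passed to higher orders. In particular, they obtained a $\lambda$-order global error bound when $g$ is $\lambda$-order strongly convex and the directional derivatives of $g$ and $h$ satisfy a compatibility condition [1, Theorem 3.3]. Their theorem is stated for every Banach space, but only some spaces carry such a function $g$. This suggests reversing the problem, so that the set is given and the description may be chosen.

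*In which spaces does every closed set have a DC description with a $\lambda$-order error bound? Can this happen in a space that has no continuous $\lambda$-order strongly convex function?*

If no error bound is required, then reflexivity suffices, by a theorem of Thach and Konno [6]; see also [7]. In a Hilbert space, $d(\cdot,S)^2$ is DC by Asplund's formula [8]. The closest earlier work is that of Cepedello Boiso [9]. He proved that $X$ is superreflexive exactly when Lipschitz functions can be approximated, uniformly on bounded sets, by differences of convex functions that are bounded on bounded sets. His Lemma 3.1 readily gives descriptions of order $\lambda$ when the norm has modulus of convexity of power type $\lambda$. His obstruction to arbitrary DC functions [9, Theorem 8], however, applies only to spaces that are not superreflexive, and it does not distinguish between exponents.

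We answer both questions with no loss in the exponent. For $\lambda\ge2$, all nonempty closed sets have continuous DC descriptions of order $\lambda$ if and only if $X$ has an equivalent norm of power type $\lambda$. This condition is known to be equivalent to the existence of a continuous $\lambda$-order strongly convex function (see [10]). The new part is necessity, and it needs only local error bounds for convergent sequences.

The difficulty is that (1.1) sees only the distance to $S$. When the renorming does not exist, there are bounded martingales with large $\lambda$-variation. But their branches may be arbitrarily close to each other, and their steps may have very different lengths. We separate the branches by weakly null perturbations in an ultrapower of $X$. The necessary room comes from a lower bound for the Szlenk index of the ultrapower (Theorem 3.2). Lancien [11] and García-Lirola and Raja [12] related uniformly convex renormings of $X$ to the Szlenk index of $L_2(X)$. Those results do not suffice here, because finite subsets of $L_2(X)$ cannot in general be transplanted into $X$.

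Section 2 collects notation and known facts. Section 3 contains the sufficient condition, the necessary condition, and their consequences.

## 2 Preliminaries

We write $B_X$ for the closed unit ball and $B(a,\delta)$ for an open ball. The annihilator of $F\subset X$ is $F^\perp$. A function $g$ is *$\lambda$-order strongly convex* with modulus $\tau>0$ if
$$g(tx+(1-t)y)\le tg(x)+(1-t)g(y)-\tau t(1-t)\|x-y\|^\lambda$$
for all $x,y\in X$ and $t\in(0,1)$. For $\lambda\ge2$, a norm $|\cdot|$ is *of power type $\lambda$* if there is $c>0$ such that
$$1-\Big|\frac{x+y}2\Big|\ge c|x-y|^\lambda\quad\text{whenever }|x|,|y|\le1.$$
In this case $|\cdot|^\lambda$ is $\lambda$-order strongly convex [14].

A *dyadic martingale* $M$ of length $N$ is a family $(x_v)$ in $X$, indexed by strings $v$ of signs with length $|v|\le N$, such that $x_{v\pm}=x_v\pm u_v$ for $|v|<N$. We call $u_v$ the step at $v$. For independent uniform signs $\epsilon_j$, put $M_j=x_{\epsilon_1\cdots\epsilon_j}$ and
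$$V(M)=\mathbb E\sum_{j=1}^N\|M_j-M_{j-1}\|^\lambda=\sum_{|v|<N}2^{-|v|}\|u_v\|^\lambda .$$
Let $\Gamma_N$ be the supremum of $V(M)$ over dyadic martingales of length $N$ in $B_X$. Then $\Gamma_N\le N$, and $\Gamma_N$ is nondecreasing in $N$. For such a martingale and any stopping time $\sigma\le N$, conditioning gives
$$\mathbb E\sum_{j>\sigma}\|M_j-M_{j-1}\|^\lambda\le\Gamma_N\,\mathbb P(\sigma<N).\tag{2.1}$$

The next lemma is a form of Pisier's renorming theorem [15]; see also [16]. We include a proof of the version we use.

**Lemma 2.1** *If $\lambda\ge2$ and $\sup_N\Gamma_N<\infty$, then $X$ has an equivalent norm of power type $\lambda$.*

*Proof* For $x\in B_X$, let $\varphi(x)$ be the supremum of $V(M)$ over dyadic martingales in $B_X$ starting at $x$. This function is bounded and even. Joining two martingales gives
$$\varphi\Big(\frac{x+y}2\Big)\ge\frac{\varphi(x)+\varphi(y)}2+\Big\|\frac{x-y}2\Big\|^\lambda .$$
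Hence $\psi(x)=2\|x\|+\varphi(0)-\varphi(x)$ is even, convex and continuous on the open unit ball. It satisfies $\psi(x)\ge2\|x\|$, and it is $L$-Lipschitz on $\frac12B_X$ for some $L$. The set $\{\psi\le1\}\subset\frac12B_X$ is therefore the unit ball of an equivalent norm $|\cdot|$.

Let $|x|,|y|\le1$ and $z=(x+y)/2$. Write $z=|z|z'$ with $|z'|=1$. Then $\psi(z')=1$, and
$$\Big\|\frac{x-y}2\Big\|^\lambda\le\psi(z')-\psi(z)\le L(1-|z|).\qquad\square$$

We need two facts about superreflexivity.

**(F1)** If $X$ is not superreflexive, then for every $N$ there is a dyadic martingale of length $N$ in $B_X$ with $\|x_v-x_w\|\ge1/4$ for all $v\ne w$. This goes back to James [17]; see [9, Lemma 8.1].

**(F2)** Let $X$ be superreflexive, and let $Y=X_{\mathcal U}$ be its ultrapower along a free ultrafilter $\mathcal U$ on $\mathbb N$. Then $Y$ is superreflexive and contains $X$ isometrically. Every finite-dimensional subspace of $Y$ embeds linearly into $X$ with distortion at most $2$. A bounded sequence $(\xi^k)$ in $X^*$ defines a functional $(y^k)\mapsto\lim_{\mathcal U}\langle\xi^k,y^k\rangle$ on $Y$, whose norm is $\lim_{\mathcal U}\|\xi^k\|$. See [18].

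For this space $Y$, a weakly compact set $K\subset Y$, and $\rho>0$, define the weakly compact set
$$s_\rho K=\{y\in K\mid \operatorname{diam}(K\cap U)>\rho\text{ for every weak neighborhood }U\text{ of }y\}.$$
The *Szlenk index* $\operatorname{Sz}(\rho)$ is the least $n$ with $s_\rho^nB_Y=\emptyset$. It is nonincreasing in $\rho$, and it is finite because $Y$ is superreflexive (see [12, Sect. 3]). The following argument is due to Lancien [11].

**Lemma 2.2** *For $\rho,\eta>0$ and weakly compact $K\subset Y$, we have $s_{\rho\eta}^{\operatorname{Sz}(\eta)}K\subset s_\rho K$. Consequently, $\operatorname{Sz}(\rho\eta)\le\operatorname{Sz}(\rho)\operatorname{Sz}(\eta)$.*

*Proof* If $y\in K\setminus s_\rho K$, then $K\cap U\subset y+\rho B_Y$ for some weakly open $U\ni y$. By induction, $U\cap s^i_{\rho\eta}K\subset y+\rho s^i_\eta B_Y$. The last set is empty for $i=\operatorname{Sz}(\eta)$. Iterating the resulting inclusion gives the inequality. $\square$

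## 3 Main results

We begin with the sufficient condition. It is a variant of the constructions in [8, 9].

**Theorem 3.1** *Let $g:X\to\mathbb R$ be continuous and $\lambda$-order strongly convex with modulus $\tau$. For every nonempty closed set $S\subset X$, there is a continuous convex function $h:X\to\mathbb R$ such that $g=h$ on $S$ and*
$$\tau d(x,S)^\lambda\le g(x)-h(x),\quad\forall x\in X.$$

*Proof* For each $y\in S$, choose $y^*\in\partial g(y)$. Put
$$h(x)=\sup_{y\in S}\{g(y)+\langle y^*,x-y\rangle\}.$$
Strong convexity gives $g(x)\ge g(y)+\langle y^*,x-y\rangle+\tau\|x-y\|^\lambda$. Hence $h\le g-\tau d(\cdot,S)^\lambda$. Thus $h$ is finite, convex and locally bounded above, so it is continuous. Taking $y=x$ shows that $h\ge g$ on $S$. $\square$

If the supremum is attained at $y$, then $y^*\in\partial g(y)\cap\partial h(x)$. This yields $g'(y;x-y)+h'(x;y-x)\ge0$, which is the inequality assumed in [1, Theorem 3.3].

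For necessity we first consider finite sets. Let $S$ be a nonempty finite subset of a normed space. Call $(g,h,\tau)$ *admissible* for $S$ if $\tau\ge0$, the functions $g,h:\operatorname{conv}S\to\mathbb R$ are convex, and
$$|g|\le1,\qquad g\le h\ \text{ on }S,\qquad g-h\ge\tau d(\cdot,S)^\lambda\ \text{ on }(\operatorname{conv}S)\setminus S.$$
Let $\kappa(S)$ be the supremum of these numbers $\tau$. If $T$ is an affine map on $\operatorname{span}S$ and $\|Tx-Ty\|\ge b\|x-y\|$ with $b>0$, then composition with $T$ gives
$$\kappa(TS)\le b^{-\lambda}\kappa(S).\tag{3.1}$$

**Lemma 3.1** *Let $(g,h,\tau)$ be admissible for $S$, let $m\in\mathbb N$, and let $r>0$. Suppose that $S$ contains the points $a_j=a+ju$, $|j|\le m$, where $u\neq0$. If each $a_j$ with $|j|<m$ is at distance at least $2r$ from all other points of $S$, then*
$$\frac{g(a_m)+g(a_{-m})}2\ge g(a_0)+\tau m^2r^\lambda .$$

*Proof* Put $w=ru/\|u\|$. For $|j|<m$, the points $a_j\pm w$ lie in $\operatorname{conv}S$, at distance $r$ from $S$. Therefore
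$$g(a_j+w)+g(a_j-w)\ge h(a_j+w)+h(a_j-w)+2\tau r^\lambda\ge2g(a_j)+2\tau r^\lambda .$$
Since $g$ is convex and $\|u\|\ge r$, it follows that
$$g(a_{j+1})+g(a_{j-1})-2g(a_j)\ge2\tau r^\lambda .$$
Multiply by $m-|j|$ and sum over $|j|<m$. The left side becomes $g(a_m)+g(a_{-m})-2g(a_0)$, and the weights add up to $m^2$. $\square$

The next four statements use the following hypothesis.

**(H)** $\lambda\ge2$, the space $X$ is superreflexive, and $X$ has no equivalent norm of power type $\lambda$.

Under (H), Lemma 2.1 gives $\Gamma_N\to\infty$. We first use the fact that an almost extremal martingale must repeatedly move away from subspaces of small dimension. For $n,k\in\mathbb N$, define subsets of $X^*$ by
$$D_0^k=\{\xi\mid\|\xi\|\ge n^{1-1/\lambda}/48\}$$
and the following rule. A functional $\xi$ belongs to $D^k_{j+1}$ if and only if, for every subspace $F\subset X$ with $\dim F\le k$, there is $\zeta\in B_{X^*}\cap F^\perp$ with $\xi+\zeta\in D^k_j$.

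**Lemma 3.2** *Under* (H), *we have $0\in D^k_n$ for all $n,k\in\mathbb N$.*

*Proof* Suppose that $0\notin D_n^k$. Put $\varepsilon=n^{-1/\lambda}/12$. Choose $N$ with $\Gamma:=\Gamma_N\ge4^{\lambda+1}kn$. Choose a dyadic martingale $M$ of length $N$ in $B_X$ with $V(M)\ge3\Gamma/4$.

We construct stopping times $0=\sigma_0\le\dots\le\sigma_n\le N$ and random functionals $\xi_l\notin D^k_{n-l}$, where $\xi_l$ is determined at time $\sigma_l$. Start with $\xi_0=0$. Since $\xi_{l-1}\notin D^k_{n-l+1}$, there is a subspace $F_l$ of dimension at most $k$, determined at time $\sigma_{l-1}$, such that
$$\xi_{l-1}+\zeta\notin D^k_{n-l},\quad\forall\zeta\in B_{X^*}\cap F_l^\perp.$$
Let $\sigma_l$ be the first $j\ge\sigma_{l-1}$ with $d(M_j,F_l)>\varepsilon$, or $N$ if there is no such $j$. At time $\sigma_l$, choose $\zeta_l\in B_{X^*}\cap F_l^\perp$ with
$$\langle\zeta_l,M_{\sigma_l}\rangle=d(M_{\sigma_l},F_l),$$
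and put $\xi_l=\xi_{l-1}+\zeta_l$.

We claim that
$$\mathbb E\sum_{\sigma_{l-1}<j\le\sigma_l}\|M_j-M_{j-1}\|^\lambda\le\frac\Gamma{4n}+4^\lambda k.\tag{3.2}$$
Condition on the signs up to time $\sigma_{l-1}$. This fixes $F=F_l$ and decides whether $\sigma_l>\sigma_{l-1}$, which we may assume. Let $\sigma$ be the first $j\ge\sigma_{l-1}$ at which either $j=\sigma_l$ or the step $u$ at the current string satisfies $d(u,F)>2\varepsilon$. This is a stopping time. Since $d(M_j,F)\le\varepsilon$ for $\sigma_{l-1}\le j<\sigma_l$, we have
$$d(M_\sigma,F)\le3\varepsilon,\qquad\sigma\le\sigma_l\le\sigma+1.$$

Write $M_\sigma=Z+W$ with $Z\in F$ and $\|W\|\le3\varepsilon$. Then $\|Z\|\le2$. Taking conditional expectations from time $\sigma_{l-1}$ onward, we write the martingale stopped at $\sigma$ as a sum $M^Z+M^W$ of two dyadic martingales. By homogeneity,
$$V(M^W)\le(3\varepsilon)^\lambda\Gamma.$$
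By John's theorem, $F$ has a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt k\,\|\cdot\|$. The steps of $M^Z$ have norm at most $2$, so orthogonality of martingale differences gives
$$V(M^Z)\le2^{\lambda-2}\,\mathbb E|Z|^2\le2^\lambda k.$$
The possible step from $\sigma$ to $\sigma_l$ contributes at most $1$. The conditional expectation of the sum in (3.2) is thus at most
$$2^{\lambda-1}\big((3\varepsilon)^\lambda\Gamma+2^\lambda k\big)+1\le\frac\Gamma{4n}+4^\lambda k.$$
This proves the claim.

By (3.2) and (2.1),
$$\tfrac34\Gamma\le\tfrac14\Gamma+4^\lambda kn+\Gamma\,\mathbb P(\sigma_n<N).$$
Hence $\mathbb P(\sigma_n<N)\ge1/4$. On this event, $d(M_{\sigma_l},F_l)>\varepsilon$ for every $l$. Optional stopping now gives
$$\mathbb E\|\xi_n\|\ge\mathbb E\langle\xi_n,M_N\rangle=\sum_{l=1}^n\mathbb E\,d(M_{\sigma_l},F_l)\ge\frac{n\varepsilon}4=\frac{n^{1-1/\lambda}}{48}.$$
This is impossible, because $\xi_n\notin D_0^k$ for every choice of signs. $\square$

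We now pass from functionals to the Szlenk index. Duality arguments of this kind are used in [13].

**Theorem 3.2** *Under* (H), *the Szlenk index of $Y=X_{\mathcal U}$ satisfies*
$$\operatorname{Sz}(\rho)\ge\rho^{-\lambda},\quad\forall\rho\in(0,1).$$

*Proof* Otherwise there are $\rho_0\in(0,1)$ and $p\in(1,\lambda)$ with $\operatorname{Sz}(\rho_0)\le\rho_0^{-p}$. By Lemma 2.2, $\operatorname{Sz}(\rho)\le\rho_0^{-p}\rho^{-p}$ for all $\rho\in(0,1)$.

Fix $L\in\mathbb N$. For $y\in B_Y$ and $\xi\in Y^*$, put
$$r_j(y)=\max\{i\mid y\in s^i_{2^{-j}}B_Y\},\qquad\psi(y)=4\sum_{j=1}^L2^{-j}r_j(y),$$
$$\Phi(\xi)=\sup_{y\in B_Y}\{\langle\xi,y\rangle+\psi(y)\}.$$
Then $\Phi(\xi)\ge\|\xi\|$ and $\Phi(0)\le C2^{L(p-1)}$, where $C$ does not depend on $L$.

We claim that for each $\xi\in Y^*$ there is a finite set $A\subset Y$ such that
$$\Phi(\xi+\zeta)\le\Phi(\xi)+2^{-L},\quad\forall\zeta\in B_{Y^*}\cap A^\perp.\tag{3.3}$$
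Consider the function $\gamma=\Phi(\xi)-\xi-\psi\ge0$ on $B_Y$, and let $1\le j\le L$. Suppose that $\{\gamma\le2^{1-j}\}$ contains a sequence $(y_i)$ whose mutual distances exceed $2^{-j}$. Passing to a subsequence, we may assume that it converges weakly to some $y$ and that $r_1,\dots,r_L$ are constant along it. Then $r_l(y)\ge r_l(y_i)$ for every $l\le L$, and $r_j(y)\ge r_j(y_i)+1$. Hence $\gamma(y)\le2^{1-j}-2^{2-j}<0$, which is impossible.

Thus each set $\{\gamma\le2^{1-j}\}$, $j\le L$, is covered by finitely many closed balls of radius $2^{-j}$. Let $A$ consist of $0$ and all their centers. If $y\in B_Y$ and $d(y,A)>2^{-L}$, then $2^{-j}<d(y,A)\le2^{1-j}$ for some $1\le j\le L$. It follows that $\gamma(y)>2^{1-j}\ge d(y,A)$. Consequently, for all $y\in B_Y$ and $\zeta\in B_{Y^*}\cap A^\perp$,
$$\langle\zeta,y\rangle\le d(y,A)\le\gamma(y)+2^{-L}.$$
This proves (3.3).

Fix $n$. We construct $\xi_0,\dots,\xi_n\in Y^*$, represented as in (F2) by bounded sequences with $\xi_l^k\in D^k_{n-l}$ for all $k$. Lemma 3.2 allows us to take $\xi_0^k=0$. Given $\xi_l$ with $l<n$, take $A$ as in (3.3), and fix representatives of its elements. For $k\ge|A|$, let $F^k\subset X$ be the span of their $k$th coordinates. For smaller $k$, let $F^k=\{0\}$. Choose $\zeta^k\in B_{X^*}\cap(F^k)^\perp$ with
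$$\xi_{l+1}^k:=\xi_l^k+\zeta^k\in D^k_{n-l-1}.$$
The sequence $(\zeta^k)$ defines an element of $B_{Y^*}\cap A^\perp$, so $\Phi(\xi_{l+1})\le\Phi(\xi_l)+2^{-L}$. After $n$ steps we obtain
$$\frac{n^{1-1/\lambda}}{48}\le\|\xi_n\|\le\Phi(\xi_n)\le C2^{L(p-1)}+n2^{-L}.$$
For $n=\lceil2^{Lp}\rceil$, this gives $2^{L(1-p/\lambda)}\le48(C+2)$. Since $p<\lambda$, this fails for large $L$. $\square$

The next lemma lets us use several scales in any order, at a cost of $2\rho^\lambda$ for each use of the scale $\rho$.

**Lemma 3.3** *Assume* (H), *and let $\mathcal R\subset(0,1)$ be finite and nonempty. There are nonempty weakly compact sets $K_t\subset B_Y$, $0\le t<1$, such that*
$$K_t\subset s_\rho K_{t-2\rho^\lambda}\quad\text{whenever }\rho\in\mathcal R\text{ and }2\rho^\lambda\le t<1.$$

*Proof* Put $\rho_*=\min\mathcal R$ and $\omega(\varepsilon)=\varepsilon^\lambda\operatorname{Sz}(\varepsilon)$. By Theorem 3.2, $\omega\ge1$ on $(0,1)$. We claim that some $\varepsilon\in(0,\rho_*)$ satisfies $\omega(\varepsilon/\rho)\le2\omega(\varepsilon)$ for all $\rho\in\mathcal R$.

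Otherwise, from every $\varepsilon<\rho_*$ we can move to some $\varepsilon/\rho$ and at least double $\omega$. Starting from $\rho_*^{i+1}$, we reach $[\rho_*,1)$ after finitely many moves, and at least $i$ moves are needed. On that interval, $\omega\le\operatorname{Sz}(\rho_*)$. Hence $2^i\le\operatorname{Sz}(\rho_*)$ for every $i$, which is absurd.

For the $\varepsilon$ given by the claim, $\operatorname{Sz}(\varepsilon/\rho)\le2\rho^\lambda\operatorname{Sz}(\varepsilon)$. The sets
$$K_t=s_\varepsilon^{\lfloor t\operatorname{Sz}(\varepsilon)\rfloor}B_Y,\quad0\le t<1,$$
are nonempty. By Lemma 2.2,
$$K_t\subset s_\varepsilon^{\operatorname{Sz}(\varepsilon/\rho)}K_{t-2\rho^\lambda}\subset s_\rho K_{t-2\rho^\lambda}.\qquad\square$$

We come to the main construction. We divide every step of a martingale into $m$ equal parts, and we separate the resulting rows of points by perturbations of the size of one part. For a suitable large $m$, Lemma 3.3 pays for all the perturbations, while Lemma 3.1 gains the factor $m^2$.

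**Lemma 3.4** *Under* (H), *the infimum of $\kappa(S)$ over nonempty finite sets $S\subset B_X$ is $0$.*

*Proof* *Step 1: the martingale.* Take $N$ with $\Gamma:=\Gamma_N\ge1$, and a dyadic martingale of length $N$ in $B_X$ with $V\ge3\Gamma/4$. Stop it as soon as the sum of the $\lambda$th powers of the norms of its increments exceeds $2\Gamma$. By Markov's inequality, this happens with probability at most $1/2$. By (2.1), the stopped martingale has $V\ge\Gamma/4$. Its sum along every branch is at most $2\Gamma+1\le3\Gamma$.

A small perturbation of the terminal values within $B_X$ makes all steps nonzero. We thus obtain a dyadic martingale $M=(x_v)$ in $B_X$ with all $u_v\neq0$ and
$$V(M)\ge\frac\Gamma5,\qquad\sum_{v'\prec v}\|u_{v'}\|^\lambda\le4\Gamma\quad\text{for all }v.$$
Here $v'\prec v$ means that $v'$ is a proper initial part of $v$. Put
$$m=\lceil(17\Gamma)^{1/\lambda}\rceil,\qquad\rho_v=\frac{\|u_v\|}m,\qquad t_v=\frac{16}{17}-4\sum_{v'\prec v}\rho_{v'}^\lambda .$$
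Then $0<\rho_v<1$ and $0\le t_v<1$. Apply Lemma 3.3 to $\mathcal R=\{\rho_v\mid|v|<N\}$, and fix $y_0\in K_{16/17}$. Let $X_0\subset Y$ be the span of the points $x_v$, and put
$$\beta=\frac{\min\mathcal R}{60(2N+1)}.$$

*Step 2: splitting.* We shall successively choose finitely many vectors $z_1,z_2,\ldots\in Y$ and norm-one functionals $z_1^*,z_2^*,\dots$. For a set $I$ of indices already chosen, write $y_I=y_0+\sum_{i\in I}z_i$.

Suppose that $y_I\in K_t$, $\rho\in\mathcal R$ and $t\ge2\rho^\lambda$. To *split $I$ at scale $\rho$* means to append finitely many new indices $i$, with vectors $z_i$, functionals $z_i^*$ and weights $\alpha_i\ge0$ of sum $1$, such that:

(a) $y_I+z_i\in K_{t-2\rho^\lambda}$;

(b) $\langle z_i^*,z_i\rangle\ge\rho/5$, and $z_i^*$ vanishes on $X_0$ and on every $z_j$ with $j<i$;

(c) $|\langle z_j^*,z_i\rangle|\le2^{-i}\beta$ for every $j<i$;

(d) the vector $b=\sum\alpha_iz_i$, summed over the new indices, has norm at most $\beta$.

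This is always possible. Indeed, by Lemma 3.3, $y_I$ lies in the weak closure of
$$\{y\in K_{t-2\rho^\lambda}\mid\|y-y_I\|>\rho/2\}.$$
This set is relatively weakly compact. By the Eberlein–Šmulian theorem, it contains a sequence $y_I+q_n$ with $q_n\to0$ weakly.

For every finite-dimensional subspace $F$, we have $\liminf_nd(q_n,F)\ge\rho/4$. To see this, let $f_n\in F$ be nearest to $q_n$. Pass to a subsequence along which $\|q_n-f_n\|$ tends to the lower limit $\theta$ and $f_n\to f$. Then $q_n-f_n\to-f$ weakly, so $\|f\|\le\theta$. Hence $\rho/2\le2\theta$.

Using the Hahn–Banach theorem, we can therefore select a subsequence of $(q_n)$, one term at a time, so that (a)–(c) hold. By Mazur's lemma, a finite initial part of it satisfies (d) with suitable weights. We keep only this part.

For the new indices put $w_i=z_i-b$. Then
$$\sum\alpha_iw_i=0,\qquad\|w_i-z_i\|\le\beta.\tag{3.4}$$
We write $w_I=\sum_{i\in I}w_i$.

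*Step 3: the set.* We recursively generate *states* $(v,I)$ with $|I|=2|v|$ and $y_I\in K_{t_v}$. The initial state consists of the empty string and $I=\emptyset$. The *position* of a state is $P(v,I)=x_v+w_I$.

If $|v|=N$, put $P(v,I)$ into $S$. If $|v|<N$, split $I$ at scale $\rho_v$. For every new index $i$, do the following.

1. Put into $S$ the row
$$R_i=\Big\{x_v+\frac jm u_v+w_{I\cup\{i\}}\ \Big|\ j=-m,\dots,m\Big\}.$$
2. Split $I\cup\{i\}$ at scale $\rho_v$. For every index $i'$ of this second splitting, generate the two states $(v\pm,I\cup\{i,i'\})$.

The process is finite. Every point of $S$ is generated in the form $x+w_J$, where $x\in X_0\cap B_Y$, $|J|\le2N$ and $y_J\in B_Y$. Since $\|w_J\|\le\|y_J-y_0\|+2N\beta\le3$, we have $S\subset4B_Y$. Moreover, (b), (c) and (3.4) give, for every index $l$,
$$\big|\langle z_l^*,x+w_J\rangle-\mathbf 1_J(l)\langle z_l^*,z_l\rangle\big|\le(2N+1)\beta.\tag{3.5}$$

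Let $R_i$ be a row arising from $(v,I)$, and let $a\in R_i$. Let $a'=x+w_J$ be generated in another row or as a terminal position. If $i\notin J$, put $l=i$. If $i\in J$, then $J$ also contains an index $i'$ from the splitting of $I\cup\{i\}$, and we put $l=i'$.

In both cases, $l$ was created at scale $\rho_v$ and belongs to exactly one of $I\cup\{i\}$ and $J$. By (3.5),
$$\|a-a'\|\ge\frac{\rho_v}5-2(2N+1)\beta\ge\frac{\rho_v}6.$$
Consecutive points of $R_i$ are at distance $\rho_v$. So every point of $R_i$ is at distance at least $\rho_v/6$ from all other points of $S$.

*Step 4: the estimate.* Let $(g,h,\tau)$ be admissible for $S$, and let $(v,I)$ be a state with $|v|<N$. By (3.4), $P(v,I)$ is the average of the midpoints of its rows $R_i$, with weights $\alpha_i$. In particular, all positions lie in $\operatorname{conv}S$. Again by (3.4), the two endpoints of $R_i$ are
$$\sum_{i'}\alpha_{i'}P(v\pm,I\cup\{i,i'\}).$$
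Convexity of $g$ and Lemma 3.1 with $r=\rho_v/12$ give
$$g(P(v,I))+\tau12^{-\lambda}m^{2-\lambda}\|u_v\|^\lambda\le\frac12\sum_{\pm}\sum_{i,i'}\alpha_i\alpha_{i'}\,g\big(P(v\pm,I\cup\{i,i'\})\big).$$
Iterating from the initial state and using $|g|\le1$, we get
$$\tau12^{-\lambda}m^{2-\lambda}V(M)\le2.$$
Since $V(M)\ge\Gamma/5$ and $m^\lambda\le17\cdot2^\lambda\Gamma$, it follows that
$$\kappa(S)\le170\cdot24^\lambda m^{-2}.$$

By (F2), there is a linear map $T:\operatorname{span}S\to X$ with $\|y\|/8\le\|Ty\|\le\|y\|/4$. Then $TS\subset B_X$, and $\kappa(TS)\le8^\lambda\kappa(S)$ by (3.1). Finally, $m\to\infty$ as $N\to\infty$. $\square$

We can now prove the necessary condition. It allows an arbitrary convex constraint set and assumes no continuity.

**Theorem 3.3** *Suppose that either $0<\lambda<2$, or $\lambda\ge2$ and $X$ has no equivalent norm of power type $\lambda$. Then the following statements hold:*

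(i) *The infimum of $\kappa(S)$ over nonempty finite sets $S\subset B_X$ is $0$.*

(ii) *There is a sequence $a_n\to0$ in $X$ such that $S=\{0\}\cup\{a_n\mid n\in\mathbb N\}$ has the following property. No DC description $(\Omega,g,h)$ of $S$ with $g$ bounded on a neighborhood of $0$ in $\Omega$ has a $\lambda$-order local error bound at $0$.*

*Proof* Fix $e\in X$ with $\|e\|=1$.

(i) If $\lambda<2$, apply Lemma 3.1 to $S=\{je/m\mid|j|\le m\}$ with $r=1/(2m)$. It gives $\kappa(S)\le2^{\lambda+1}m^{\lambda-2}$, which tends to $0$.

If $X$ is not superreflexive, let $S=\{x_v\}$ be given by (F1). For an admissible triple, Lemma 3.1 with $m=1$ and $r=1/8$ gives
$$\tfrac12\big(g(x_{v+})+g(x_{v-})\big)\ge g(x_v)+\tau8^{-\lambda}.$$
Hence $\kappa(S)\le2\cdot8^\lambda/N$. This case is an adaptation of [9, Theorem 8].

The remaining case is Lemma 3.4.

(ii) Put $b_n=4^{-n}/10$. By (i), there are finite sets $S_n\subset B_X$ with $\kappa(S_n)\le b_n^\lambda/n$. Define
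$$A_n=4^{-n}e+b_nS_n,\qquad S=\{0\}\cup\bigcup_{n\ge1}A_n.$$
Then $S$ consists of $0$ and a null sequence, and $\kappa(A_n)\le1/n$ by (3.1).

For $x\in\operatorname{conv}A_n$, we have $0.9\cdot4^{-n}\le\|x\|\le1.1\cdot4^{-n}$. It follows that
$$d(x,A_n)\le0.2\cdot4^{-n},\qquad d(x,S\setminus A_n)\ge0.6\cdot4^{-n}.$$
Thus $d(x,S)=d(x,A_n)$ on $\operatorname{conv}A_n$.

Suppose that a DC description of $S$ satisfies (1.1) at $0$, with $|g|\le C$ on $\Omega\cap B(0,\delta)$ for some $C>0$. For large $n$, we have $\operatorname{conv}A_n\subset\Omega\cap B(0,\delta)$. Then $(g/C,h/C,\tau/C)$ is admissible for $A_n$. Hence $\tau/C\le1/n$ for all large $n$, contrary to $\tau>0$. $\square$

**Corollary 3.1** *For $\lambda\ge2$, the following statements are equivalent:*

(i) *$X$ has an equivalent norm of power type $\lambda$.*

(ii) *There is a continuous $\lambda$-order strongly convex function $g:X\to\mathbb R$.*

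(iii) *Every nonempty closed subset of $X$ has a DC description $(X,g,h)$ with $g,h$ continuous and with a $\lambda$-order global error bound.*

(iv) *For every sequence $a_n\to0$, the set $\{0\}\cup\{a_n\mid n\in\mathbb N\}$ has a DC description $(\Omega,g,h)$ with $g$ bounded near $0$ in $\Omega$ and with a $\lambda$-order local error bound at $0$.*

*For $0<\lambda<2$, statements* (iii) *and* (iv) *fail in every nonzero Banach space.*

*Proof* If $|\cdot|$ is a norm as in (i), then $g=|\cdot|^\lambda$ satisfies (ii). Theorem 3.1 gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is clear. The remaining assertions follow from Theorem 3.3. $\square$

Suppose that $X$ has an equivalent norm of power type $\mu$. The proof of [9, Theorem 3] then approximates every $1$-Lipschitz function within $\varepsilon$ by a DC function whose convex parts have size $O(\varepsilon^{1-\mu})$ on $B_X$. The next corollary is a converse. It shows that the infimum of the possible exponents $\mu\ge2$ in this estimate equals the infimum of the power types of equivalent norms.

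**Corollary 3.2** *Let $\mu\ge2$ and $C>0$. Suppose that for every nonempty finite $S\subset B_X$ and every $\varepsilon\in(0,1]$ there are convex functions $g,h$ on $B_X$ with*
$$|g|,|h|\le C\varepsilon^{1-\mu},\qquad|g-h-d(\cdot,S)|\le\varepsilon.$$
*Then, for every $\lambda>\mu$, the space $X$ has an equivalent norm of power type $\lambda$.*

*Proof* Fix $S$, and let $g_j,h_j$ correspond to $\varepsilon_j=2^{-j}$. The functions
$$G=\sum_{j\ge0}\varepsilon_j^{\lambda-1}\max\{g_j-\varepsilon_j,h_j\},\qquad H=\sum_{j\ge0}\varepsilon_j^{\lambda-1}h_j$$
are convex, and they are bounded by a constant independent of $S$. Their difference
$$G-H=\sum_{j\ge0}\varepsilon_j^{\lambda-1}[g_j-h_j-\varepsilon_j]_+$$
vanishes on $S$. If $t=d(x,S)\in(0,2]$, choose $j$ with $t/8<\varepsilon_j\le t/4$. Then
$$G(x)-H(x)\ge\varepsilon_j^{\lambda-1}(t-2\varepsilon_j)\ge(t/8)^\lambda.$$
So $\kappa(S)$ has a positive lower bound independent of $S$. The conclusion follows from Theorem 3.3(i). $\square$

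Two examples illustrate Corollary 3.1.

**Example 3.1** Let $X=\ell_p$ or $X=L_p[0,1]$ with $1<p<\infty$. The power types of equivalent norms on $X$ are exactly the numbers $\lambda\ge\max\{2,p\}$ [19]. So these are exactly the orders for which statement (iii) holds. In particular, $L_4[0,1]$ contains a countable compact set that has a continuous DC description with a fourth-order global error bound, but none with a third-order local error bound at $0$.

**Example 3.2** The least order need not exist. Let $q\ge2$ and $p_n=q+1/n$. Choose integers $k_n$ with $k_n^{1/q-1/p_n}\ge n$, and put
$$X=\Big(\bigoplus_{n}\ell_{p_n}^{k_n}\Big)_{\ell_q}.$$
The unit vector bases of the summands show that $X$ does not have cotype $q$. Hence it has no equivalent norm of power type $q$.

Let $\lambda>q$. After finitely many summands are removed, the lattice $X$ is $2$-convex and $\lambda$-concave with constants $1$. So $X$ has an equivalent norm of power type $\lambda$ [19, Theorem 1.f.1]. Thus statement (iii) holds for every $\lambda>q$, while even statement (iv) fails for $\lambda=q$.

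## 4 Conclusion

For $\lambda\ge2$, the Banach spaces in which all nonempty closed sets have continuous DC descriptions with $\lambda$-order error bounds are exactly those that carry a continuous $\lambda$-order strongly convex function. The class does not grow if we allow convex constraints, ask only for local bounds, and consider only convergent sequences. Because the proof passes through an ultrapower, it gives no estimate of the constant in the modulus of convexity in terms of $\inf_S\kappa(S)$. We do not know whether such an estimate holds, or whether the characterization extends to gauges other than powers.

## References

1. Huang, H., Xia, M.: Higher-order error bound for the difference of two functions. J. Inequal. Appl. (2018)
2. Pang, J.S.: Error bounds in mathematical programming. Math. Program. **79**, 299–332 (1997)
3. Le Thi, H.A., Pham Dinh, T., Ngai, H.V.: Exact penalty and error bounds in DC programming. J. Glob. Optim. **52**, 509–535 (2012)
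4. Huang, H., Li, R.X.: Error bounds for the difference of two convex multifunctions. Set-Valued Var. Anal. **22**, 447–465 (2014)
5. Van Hang, N.T., Yao, J.C.: Sufficient conditions for error bounds of difference functions and applications. J. Glob. Optim. **66**, 439–456 (2016)
6. Thach, P.T., Konno, H.: D.c. representability of closed sets in reflexive Banach spaces and applications to optimization problems. J. Optim. Theory Appl. **91**, 1–22 (1996)
7. Borwein, J.M., Giladi, O.: Nearest points and delta convex functions in Banach spaces. Bull. Aust. Math. Soc. **93**, 283–294 (2016)
8. Asplund, E.: Čebyšev sets in Hilbert space. Trans. Am. Math. Soc. **144**, 235–240 (1969)
9. Cepedello Boiso, M.: Approximation of Lipschitz functions by Δ-convex functions in Banach spaces. Isr. J. Math. **106**, 269–284 (1998). Numbering as in arXiv:math/9702212
10. Borwein, J., Guirao, A.J., Hájek, P., Vanderwerff, J.: Uniformly convex functions on Banach spaces. Proc. Am. Math. Soc. **137**, 1081–1091 (2009)
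11. Lancien, G.: On uniformly convex and uniformly Kadec–Klee renormings. Serdica Math. J. **21**, 1–18 (1995)
12. García-Lirola, L.C., Raja, M.: Uniformly convex renormings and generalized cotypes. Adv. Math. **383** (2021). arXiv:1911.05657
13. Godefroy, G., Kalton, N.J., Lancien, G.: Szlenk indices and uniform homeomorphisms. Trans. Am. Math. Soc. **353**, 3895–3918 (2001)
14. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
15. Pisier, G.: Martingales with values in uniformly convex spaces. Isr. J. Math. **20**, 326–350 (1975)
16. Garling, D.J.H.: Convexity, smoothness and martingale inequalities. Isr. J. Math. **29**, 189–198 (1978)
17. James, R.C.: Some self-dual properties of normed linear spaces. In: Symposium on Infinite-Dimensional Topology. Ann. Math. Stud., vol. 69, pp. 159–175. Princeton University Press, Princeton (1972)
18. Heinrich, S.: Ultraproducts in Banach space theory. J. Reine Angew. Math. **313**, 72–104 (1980)
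19. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces II: Function Spaces. Springer, Berlin (1979)
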